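# Three Knobs and a Stubborn Pendulum: Nearly Deterministic Time-Asymmetric Work in a Periodic Box

Claude

*Autonomous unpublished manuscript*

## Abstract

How accurately can a free-energy difference be measured if one may apply only the two potentials being compared and a uniform force? Zhong, Kuznets-Speck and DeWeese optimized three such scalar schedules numerically, as an approximation to counterdiabatic driving. We determine when this ansatz has an error floor. Our setting is overdamped dynamics with smooth potentials in a periodic box of any dimension, a uniform force of Diophantine direction, and schedules of either sign.

A floor exists exactly when the system contains a decoupled pure cosine whose amplitude differs between the two potentials. In every other case, at any fixed duration $\tau$, schedules of magnitude at most $\Omega$ reduce both the time-asymmetric excess work and the single-trajectory mean squared error to at most $\Omega^{-1+o(1)}$. The exponent for the excess work is sharp: on an open dense set of pairs of potentials, its optimum is $(\tau+\Omega)^{-1+o(1)}$ for $\tau,\Omega\ge1$.

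## 1 Introduction

Can a protocol have the effect of counterdiabatic driving when none of its forces is the counterdiabatic one?

The question arises in estimating the free-energy difference $\Delta F$ between potentials $U_A$ and $U_B$. Vaikuntanathan and Jarzynski [3] introduced a modified work that equals $\Delta F$ on every trajectory if an escorting force solves a continuity equation. That force is generally a new function on configuration space. It has been sought with neural networks [4] and with spectral expansions [5].

Chapter 3 of Zhong's thesis [1], based on [2], is more frugal. It restricts the forward and reverse protocols to

$$U(x,t)=\lambda_A(t)U_A(x)+\lambda_B(t)U_B(x)-\lambda_C(t)\,c\cdot x, \tag{1}$$

with separate schedules in the two directions. This ansatz contains the exact counterdiabatic force for the Rouse polymer, and it also performs well in two anharmonic examples. The thesis suggests adding basis functions for harder systems. We ask whether they are ever needed in principle.

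### 1.1 Problem setup

Let $U_A,U_B$ be smooth functions on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, with Boltzmann densities $\rho_{A,B}=e^{F_{A,B}-U_{A,B}}$. Temperature and mobility equal one. The forces in Eq. (1) are

$$Y_1=-\nabla U_A,\qquad Y_2=-\nabla U_B,\qquad Y_3=c.$$

In [1], $c$ points along the displacement of the mean. Here we assume throughout that $c$ is **Diophantine**: for some $\gamma,\nu>0$, we have $|c\cdot k|\ge\gamma|k|^{-\nu}$ for all nonzero $k\in\mathbb Z^d$. Almost every $c$ qualifies.

A **protocol** of duration $\tau$ and amplitude $\Omega\ge1$ consists of piecewise smooth schedules $\lambda_i,\tilde\lambda_i:[0,\tau]\to[-\Omega,\Omega]$, $i=1,2,3$. Define its symmetric and antisymmetric forces by

$$s_t+b_t=\sum_i\lambda_i(t)Y_i,\qquad s_t-b_t=\sum_i\tilde\lambda_i(t)Y_i.$$

The forward and reverse trajectories obey

$$dX_t=(s+b)_t\,dt+\sqrt2\,d\mathsf B_t,\qquad d\tilde X_t=(s-b)_{\tau-t}\,dt+\sqrt2\,d\tilde{\mathsf B}_t,$$

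with $X_0\sim\rho_A$ and $\tilde X_0\sim\rho_B$. Let $\mathcal P$ and $\tilde{\mathcal P}$ be the laws of $X_t$ and $\tilde X_{\tau-t}$. The **time-asymmetric work** [1, 2] is $W=\Delta F+\ln(d\mathcal P/d\tilde{\mathcal P})$. By Girsanov's formula,

$$W=U_B(X_\tau)-U_A(X_0)+\int_0^\tau s\circ dX-\int_0^\tau(s\cdot b+\nabla\cdot b)\,dt. \tag{2}$$

The reverse work is $\tilde W=-W$. The objective minimized in [1] is the total excess work

$$J=\langle W\rangle_F+\langle\tilde W\rangle_R=D_{\rm KL}(\mathcal P|\tilde{\mathcal P})+D_{\rm KL}(\tilde{\mathcal P}|\mathcal P).$$

We write $J^*(\tau,\Omega)$ for its infimum over protocols. Constants $C$ may depend on $U_A,U_B,c$, but never on the protocol, $\tau$ or $\Omega$.

### 1.2 Main results and outline

The **spectrum** of the pair is the set of Fourier frequencies

$$S=\{k\in\mathbb Z^d\setminus\{0\}:\hat U_A(k)\ne0\text{ or }\hat U_B(k)\ne0\}.$$

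Call $k\in S$ a **pendulum** if it is orthogonal to every element of $S\setminus\{\pm k\}$. The angle $k\cdot x$ then decouples and feels a pure cosine potential. The pendulum is **mismatched** if $|\hat U_A(k)|\ne|\hat U_B(k)|$.

**Theorem 1.** *Let $U_A,U_B\in C^\infty(\mathbb T^d)$ and let $c$ be Diophantine.*

*(a) Suppose there is no mismatched pendulum, and let $\eta>0$. For all sufficiently large $\Omega$ and all $\tau\ge\Omega^{-1+\eta}$, some protocol satisfies*

$$\max\big\{J,\ \langle(W-\Delta F)^2\rangle_F,\ \langle(\tilde W+\Delta F)^2\rangle_R\big\}\le\Omega^{-1+\eta}.$$

*(b) If there is a mismatched pendulum, then $J^*(\tau,\Omega)\ge C^{-1}/(1+\tau)$ for all $\tau$ and $\Omega$.*

To show that the rate in (a) is sharp, let $Y_4,Y_5,Y_6$ be the three brackets $[Y_i,Y_j]=Y_i\cdot\nabla Y_j-Y_j\cdot\nabla Y_i$, $i<j\le3$. Call the pair **nondegenerate** if the following nine functions are linearly independent:

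$$1,\quad U_A,\quad U_B,\quad \nabla\cdot Y_j-Y_j\cdot\nabla U_A\quad(j=1,\dots,6). \tag{3}$$

**Theorem 2.** *In the same setting, every nondegenerate pair has $J^*(\tau,\Omega)\ge C^{-1}/(\tau+\Omega)$. For an open dense set of pairs in $C^\infty(\mathbb T^d)^2$,*

$$J^*(\tau,\Omega)=(\tau+\Omega)^{-1+o(1)}\qquad\text{as }\tau+\Omega\to\infty\text{ with }\tau,\Omega\ge1.$$

Section 2 reduces Theorem 1(a) to building a transport map out of the three flows, and Section 3 builds it. Sections 4 and 5 prove the lower bounds. Section 6 gives examples.

### 1.3 Note

Several ingredients are borrowed. Estimating $\Delta F$ through a deterministic map is Jarzynski's targeted perturbation [6]. Oscillating controls have been used to synthesize counterdiabatic commutators in quantum systems [7]. Agrachev and Sarychev generated Fourier modes by brackets, and showed that suitable finite families of vector fields approximate diffeomorphisms of the torus [8]. The order-raising step in the Appendix follows Suzuki, Yoshida, and Childs and Wiebe [9]. The cost of limited control for the ordinary work is studied in [1, Ch. 2] and [10].

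To our knowledge, the classification, the sharp rate, and the subpolynomial bound on control length behind that rate are new.

## 2 Time-asymmetric excess work

Let $\rho_t$ be the forward density, which is positive and smooth in $x$. Put

$$r=s-\nabla\ln\rho_t,\qquad I(t)=\int|r|^2\rho_t\,dx.$$

The Fokker–Planck equation becomes

$$\partial_t\rho+\nabla\cdot\big(\rho\,(b+r)\big)=0. \tag{4}$$

**Claim 1.** *Every protocol satisfies*

$$J\ge\langle W\rangle_F-\Delta F=\int_0^\tau I\,dt+D_{\rm KL}(\rho_\tau|\rho_B). \tag{5}$$

**Proof.** The Stratonovich integral in Eq. (2) has mean $\int\langle s\cdot(b+r)\rangle\,dt$. The two integrals in Eq. (2) therefore have combined mean rate

$$\langle s\cdot r+b\cdot\nabla\ln\rho\rangle=I+\frac{d}{dt}\int\rho\ln\rho\,dx.$$

Integrating and adding the boundary terms gives the equality. The inequality follows from $\langle\tilde W\rangle_R\ge-\Delta F$. ∎

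For a time-symmetric protocol, $b=0$ and all transport must be done by $r$. Equation (5) then gives the optimal transport bound of [11], which no amplitude can overcome. In contrast, $b$ does not appear explicitly in $I$. We exploit this by applying a large $b$ for a short time.

A **word** is a finite succession of flows $e^{t_jY_{i_j}}$ with $i_j\le3$ and $t_j\in\mathbb R$. Its **length** is $\ell=\sum_j|t_j|$. Running it at unit speed gives a path of diffeomorphisms $\phi_u$, $0\le u\le\ell$. Let $\|\phi\|_m$ be one plus the largest supremum norm of a derivative of $\phi$ or $\phi^{-1}$ of order $1,\dots,m$.

**Claim 2.** *Fix a diffeomorphism $\psi$ carrying $\rho_A$ to $\rho_B$. Suppose a word satisfies*

$$\sup_u\|\phi_u\|_3\le M,\qquad \|\phi_\ell-\psi\|_{C^1}\le\delta,\qquad T:=\ell/\Omega\le\min(\tau,1),$$

*with $\delta$ sufficiently small. Then some protocol makes all three quantities in Theorem 1(a) at most $C(\delta+M^CT)$.*

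**Proof.** On $[0,T]$, set $s=0$ and let $b=\pm\Omega Y_i$ run the word. Afterwards set $s=Y_2$ and $b=0$. Equation (2) reduces to

$$W=U_B(X_T)-U_A(X_0)-\int_0^T\nabla\cdot b\,dt.$$

Let $e^{g_t}$ be the pushforward of $\rho_A$ by $\phi_{\Omega t}$. Then $(\partial_t+b\cdot\nabla)g=-\nabla\cdot b$, and Itô's formula gives

$$W-\Delta F=(g_T-\ln\rho_B)(X_T)-\int_0^T\nabla^2g\,dt-\sqrt2\int_0^T\nabla g\cdot d\mathsf B.$$

The same computation along the reverse trajectory gives the same expression for $\tilde W+\Delta F$, with the first term negated and with the reverse noise.

By the change of variables formula, the first term is $O(\delta)$, and the first two spatial derivatives of $g$ are at most $CM^C$. The Itô isometry gives the stated bounds. ∎

## 3 A transport map from three flows

We need words of length $\Omega^{o(1)}$ that approximate $\psi$ to accuracy $1/\Omega$, with little distortion along the way.

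### 3.1 Bookkeeping

Objects in this section may depend on $\Omega$ unless they are called *fixed*.

- A quantity is **mild** if it is $O(\Omega^\eta)$ for every $\eta>0$, and **negligible** if it is $O(\Omega^{-p})$ for every $p$. For vector fields these terms refer to each $C^m$ norm. A diffeomorphism is mild if each $\|\cdot\|_m$ is.
- A word **$(m,\eta,p)$-realizes** $\psi$ if $\ell\le\Omega^\eta$, $\sup_u\|\phi_u\|_m\le\Omega^\eta$, and $\|\phi_\ell-\psi\|_{C^m}\le\Omega^{-p}$.
- A mild diffeomorphism is **reachable** if, for every $m\ge1$ and $\eta,p>0$, such a word exists for all large $\Omega$.
- A mild field $Z$ is **available** if $e^{tZ}$ is reachable whenever $|t|\le\Omega^{-\kappa}$ for some fixed $\kappa>0$. A complex field is available if its real and imaginary parts are.

For a collection whose size grows with $\Omega$, we require a property to hold for every selection of one member per $\Omega$. It then holds uniformly, since we could select a worst member.

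The fields $Y_1,Y_2,Y_3$ are available. The following rules are proved in the Appendix.

**Claim 3.**

*(i) Products and inverses of reachable maps are reachable. If $Z$ is available, $t\ge0$ is mild, and the maps $e^{uZ}$, $0\le u\le t$, are mild, then $e^{tZ}$ is reachable.*

*(ii) Availability is preserved by multiplying by a mild scalar, adding a negligible field, or pulling back by a reachable map.*

*(iii) A sum of mildly many available fields is available. So is the bracket of two available fields.*

### 3.2 The uniform force as a Fourier filter

Write $E(l,v)$ for the field $e^{il\cdot x}v$.

**Claim 4.** *If $Z$ is available and $l\in\mathbb Z^d$ is mild, then $E(l,\hat Z(l))$ is available.*

**Proof.** There is a mild $N\ge1$ for which

$$\sum_{|k-l|>N}(1+|k|)^m|\hat Z(k)|$$

is negligible for every $m$. Indeed, all derivatives of $Z$ are mild, so for fixed $n$ the choice $N=\Omega^{1/n}$ eventually makes this sum at most $\Omega^{-n}$ for all $m\le n$. Now let $n\to\infty$ sufficiently slowly.

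Put $h=1/(N|c|)$ and

$$(QZ)(x)=\tfrac12\big[Z(x)+e^{-ih\,l\cdot c}Z(x+hc)\big].$$

This operator fixes mode $l$. It multiplies mode $k$ by a number of modulus $|\cos(h\,c\cdot(k-l)/2)|\le1$. For $0<|k-l|\le N$, the Diophantine condition bounds this modulus by $\exp(-C^{-1}N^{-2\nu-2})$.

Take $L=\lceil N^{2\nu+2}\ln^2\Omega\rceil$, which is mild. Then $Q^LZ-E(l,\hat Z(l))$ is negligible. Also, $Q^LZ$ is a combination of $L+1$ translates of $Z$ with coefficients of modulus at most one. Each translation is a flow of $Y_3$ for a mild time, so Claim 3 applies. ∎

### 3.3 Generating the missing modes

Join two elements of $S$ when they are not orthogonal, and call the connected components **blocks**. Distinct blocks span orthogonal subspaces, so there are at most $d$ of them. The pendulums correspond to the blocks $\{\pm k\}$.

**Claim 5.** *Let $S'$ be a block that is not a pendulum, with integer span $\Lambda$ and real span $V$. Then $E(l,v)$ is available for all mild $l\in\Lambda$ and mild $v\in V$.*

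**Proof.** By Claim 4 applied to $Y_1$ and $Y_2$, the field $E(k,k)$ is available for each fixed $k\in S$. We use the identity

$$[E(k,u),E(l,v)]=iE\big(k+l,\ (u\cdot l)v-(v\cdot k)u\big). \tag{6}$$

*Step 1: one direction gives all directions.* Applying Eq. (6) twice gives

$$[E(-k,k),[E(k,k),E(l,v)]]=2|k|^2(k\cdot v)E(l,k)-(k\cdot l)(k\cdot l+|k|^2)E(l,v).$$

Suppose $E(l,v)$ is available, with $l$ mild and $v\in V$ fixed and nonzero. Choose $k\in S'$ with $k\cdot v\ne0$. The identity makes $E(l,k)$ available. Repeating this along edges of the block reaches a basis of $V$ in finitely many steps. Thus all directions in $V$ are available at frequency $l$.

*Step 2: fixed frequencies.* Let $G$ be the set of fixed $l\in\Lambda$ at which all directions in $V$ are available. It contains $S'$, and it is symmetric by complex conjugation.

If $k,l\in G$ are distinct, Eq. (6) with $u=v=l-k$, followed by Step 1, gives $k+l\in G$. To double a nonzero $k\in G$, choose $l\in S'\setminus\{\pm k\}$. Such an $l$ exists because $S'$ is not a pendulum. Then

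$$k+l,\qquad (k+l)+k,\qquad (2k+l)+(-l)=2k$$

are successively sums of distinct elements of $G$. Hence $G=\Lambda$.

*Step 3: growing frequencies.* Claim 3 can be applied only a fixed number of times, so iterating Step 2 does not reach frequencies that grow with $\Omega$. We obtain them from a single strong compression.

Choose a basis $k_1,\dots,k_{d'}$ of $\Lambda$ and the dual basis $v_1,\dots,v_{d'}$ of $V$. In the coordinate $z=e^{ik_j\cdot x}$, the available field $\sin(k_j\cdot x)v_j$ has the flow

$$z\mapsto\frac{z-a}{1-az},\qquad a=\tanh(t/2).$$

For a mild integer $n\ge2$, take $a=1-1/n$, so that $t=\ln(2n-1)$. Up to this time, each derivative of the flow and of its inverse is polynomially bounded in $n$. The map is therefore reachable by Claim 3(i).

It pulls $E(2k_j,v_j)=iz^3\partial_z$ back to

$$\frac{i(z-a)^3}{(1-a^2)(1-az)}\,\partial_z.$$

In this field, the coefficient of $E(nk_j,v_j)=iz^{n+1}\partial_z$ is

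$$a^{n-2}(1-a^2)^2\ge e^{-1}n^{-2}.$$

Its reciprocal is mild, so Claim 4 makes $E(nk_j,v_j)$ available. Complex conjugation and Steps 1 and 2 now give all directions at every mild multiple of $k_j$.

Finally, if $k$ is a mild integer combination of $k_1,\dots,k_{j-1}$, then

$$[E(k,v_j),E(nk_j,v_j)]=in\,E(k+nk_j,v_j).$$

Induction on $j\le d'$, with Step 1 applied at each stage, completes the proof. ∎

### 3.4 Proof of Theorem 1(a)

Up to constants, $U_A$ and $U_B$ are sums of one term per block. Each term depends only on that block's angles $y_j=k_j\cdot x$. Motion in the span of one block leaves the angles of the other blocks unchanged.

Consider a block that is not a pendulum. Every fixed smooth field $Z=\sum_jf_j(y)v_j$ is a sum of mildly many modes and a negligible tail. By Claims 3 and 5, $Z$ is available and $e^Z$ is reachable.

We now use two classical theorems.

- Any two smooth positive probability densities on a torus are related by a smooth diffeomorphism isotopic to the identity (Moser [12]).
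- The group of smooth diffeomorphisms of a torus that are isotopic to the identity is simple (Herman, Thurston [13]).

Finite products of flows form a nontrivial normal subgroup of this group, so they exhaust it. Hence a fixed finite product of maps $e^Z$ carries the block's normalized Boltzmann factor for $A$ to that for $B$. On $\mathbb T^d$ this product has the form $x\mapsto x+\sum_jh_j(y)v_j$. Its Jacobian determinant equals that of the induced map $y\mapsto y+h(y)$, so it changes only that factor of the density.

For a pendulum $k$ that is not mismatched, the two factors differ by a translation along $k$. That translation is reachable, because $[E(k,k),E(-k,k)]=-2i|k|^2E(0,k)$.

Composing over the blocks gives a fixed reachable $\psi$ that carries $\rho_A$ to $\rho_B$. Apply Claim 2 to a word that $(3,\eta',1)$-realizes $\psi$. The resulting bound is $C\Omega^{-1+C\eta'}$. Taking $\eta'$ sufficiently small relative to $\eta$ proves the assertion. ∎

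## 4 The mismatched pendulum

On a pendulum, the three forces generate only Möbius transformations. These can compress the density strongly and so speed up diffusion relative to its width. We must show that this does not remove the floor.

**Proof of Theorem 1(b).** Let $k$ be a mismatched pendulum and put $y=k\cdot x$. Bars on densities denote marginals in $y$, so

$$\bar\rho_{A,B}\propto\exp\big(-2\operatorname{Re}[\hat U_{A,B}(k)e^{iy}]\big).$$

The functions $\bar s=k\cdot s$ and $\bar b=k\cdot b$ lie in $\mathcal T=\operatorname{span}\{1,\cos y,\sin y\}$. Viewed as vector fields, $\mathcal T$ is the Lie algebra of the Möbius group of the circle. The marginal $\bar\rho$ moves with velocity $\bar b+\bar r$, where

$$\bar r=\mathbb E[k\cdot r\mid y]=\bar s-|k|^2\partial_y\ln\bar\rho,\qquad \int\bar r^2\bar\rho\,dy\le|k|^2I.$$

*Step 1: a moving frame.* Let $G_t$ be the Möbius flow of $\bar b$, and let $\sigma_t$ be the density of $w=G_t^{-1}(y)$. Put $\mu=1/G_t'$ and $R=\max\mu$.

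Pullback by $G_t$ preserves $\mathcal T$, so both $\mu$ and $\hat s=\mu\,(\bar s\circ G_t)$ belong to $\mathcal T$. Also $0<\min\mu\le1$, because $G_t'$ has average one. The density $\sigma$ moves with velocity

$$u=\mu\,(\bar r\circ G_t)=\hat s-|k|^2\big(\mu^2\partial_w\ln\sigma+\mu\mu'\big),\qquad \int|u|\sigma\,dw\le|k|R\sqrt I. \tag{7}$$

*Step 2: strong compression is costly.* We show that

$$R\le C(1+\sqrt I) \tag{8}$$

whenever $\sigma$ lies in a sufficiently small weak neighborhood of $\bar\rho_A$.

Otherwise there is a sequence with $\sigma\to\bar\rho_A$ weakly, $R\to\infty$, and $\sqrt I/R\to0$. Along a subsequence, $\mu/R\to\mu_\infty\in\mathcal T$. This limit has maximum one and minimum zero, so it has a double zero.

By Eq. (7), $u\sigma/R^2\to0$ in $L^1$. Hence, as distributions,

$$R^{-2}\hat s\,\sigma\to|k|^2\big(\mu_\infty^2\bar\rho_A'+\mu_\infty\mu_\infty'\bar\rho_A\big).$$

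Test this against a basis of $\mathcal T$. Its Gram matrix under $\sigma$ has an invertible limit, so $\hat s/R^2$ converges in $\mathcal T$. It follows that

$$\mu_\infty^2(\ln\bar\rho_A)'+\mu_\infty\mu_\infty'\in\mathcal T.$$

This function has a zero of order exactly three. No element of $\mathcal T$ has such a zero, which proves Eq. (8).

*Step 3: the endpoints.* Suppose $(1+\tau)J\to0$ along a sequence of protocols. Metrize weak convergence by $\sum_{n\ge1}2^{-n}|\hat\sigma_1(n)-\hat\sigma_2(n)|$. Within the neighborhood of Step 2, Eqs. (7) and (8) bound the speed of $\sigma_t$ by $C(\sqrt I+I)$. By Claim 1, the distance travelled there is at most $C(\sqrt{\tau J}+J)\to0$. Thus $\sigma_t$ eventually never leaves the neighborhood, and $\sigma_\tau\to\bar\rho_A$.

Claim 1 and Pinsker's inequality also give $(G_\tau)_*\sigma_\tau\to\bar\rho_B$. An unbounded sequence of Möbius maps has a subsequence converging to a constant, locally uniformly off one point. That would make $\bar\rho_B$ a point mass. Therefore a subsequence of $G_\tau$ converges to a Möbius map carrying $\bar\rho_A$ to $\bar\rho_B$.

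In the coordinate $z=e^{iy}$, both measures extend to holomorphic one-forms proportional to $\exp(-az-\bar a/z)\,dz/z$. Their singularities are exactly $0$ and $\infty$. The limiting map preserves this pair of points and the unit disk, so it is a rotation. This forces $|\hat U_A(k)|=|\hat U_B(k)|$, a contradiction. ∎

## 5 The price of finite amplitude

When $I$ is small, the density is close to one of the equilibrium states $\pi_\theta\propto e^{-\theta_1U_A-\theta_2U_B}$. We construct a measure of progress along this family on which the antisymmetric force acts only at second order.

**Proof of Theorem 2.** A *moment function* is a smooth function of finitely many averages $\langle\varphi\rangle_\rho$ of smooth observables, defined near their values at $\rho_A$. A field $Z$ acts on moment functions through $\hat Z\langle\varphi\rangle=\langle Z\cdot\nabla\varphi\rangle$ and the chain rule. This action preserves brackets.

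*Step 1: coordinates.* Put $\theta_A=(1,0)$. By nondegeneracy, the map

$$(\theta,\zeta)\mapsto\pi_\theta-\sum_{j=1}^6\zeta_j\nabla\cdot(\pi_\theta Y_j)$$

has eight independent derivatives at $(\theta_A,0)$. Choose eight observables dual to them. The inverse function theorem gives moment functions $\Theta,\zeta_1,\dots,\zeta_6$ that recover the parameters. At $\pi_\theta$, for $\theta$ near $\theta_A$, they satisfy

$$\Theta=\theta,\qquad\zeta_j=0,\qquad\hat Y_j\Theta=0,\qquad\hat Y_i\zeta_j=\delta_{ij}\qquad(i,j\le6). \tag{9}$$

Define

$$\Psi=\Theta-\sum_{j\le3}\zeta_j\hat Y_j\Theta+\tfrac12\sum_{j,l\le3}\zeta_j\zeta_l\hat Y_j\hat Y_l\Theta.$$

Let $\varepsilon=\|\rho-\pi_\theta\|_{L^1}$. For $i\le3$, differentiation and Eq. (9) give

$$\hat Y_i\Psi=\sum_{j\le3}(\delta_{ij}-\hat Y_i\zeta_j)\hat Y_j\Theta-\tfrac12\sum_{j\le3}\zeta_j[\hat Y_i,\hat Y_j]\Theta+O(\varepsilon^2)=O(\varepsilon^2).$$

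The last step holds because both factors in each summand vanish at $\pi_\theta$.

Let $\mathbf m(\rho)$ list the averages appearing in $\Psi$ and $\hat Y_i\Psi$, together with $\langle U_A\rangle$, $\langle U_B\rangle$ and $\langle Y_i\cdot Y_j\rangle$ for $i,j\le3$. Set

$$H=|\Psi-\theta_A|^2+|\mathbf m(\rho)-\mathbf m(\pi_{\Theta(\rho)})|^4.$$

Then $\hat Y_iH=O(\varepsilon^2)$ as well. As a function of $\mathbf m$, $H$ vanishes locally only at $\mathbf m(\rho_A)$. Choose a small closed ball $\mathcal B$ about this point that excludes $\mathbf m(\rho_B)$. On its boundary, $H\ge h_0>0$.

*Step 2: the bound $|\hat Y_iH|\le CI$ in $\mathcal B$.* The left side is bounded, so we need only consider small $I$. Write $s=\sum_{j\le3}\theta_jY_j$. Integration by parts gives

$$\sum_j\theta_j\langle Y_i\cdot Y_j\rangle=\langle Y_i\cdot r\rangle-\langle\nabla\cdot Y_i\rangle.$$

Nondegeneracy makes $Y_1,Y_2,Y_3$ independent. Their Gram matrix is therefore uniformly invertible on $\mathcal B$, and the $\theta_j$ are bounded.

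With $\theta=(\theta_1,\theta_2)$ and $f=\sqrt{\rho/\pi_\theta}$, we have

$$I=\int|\theta_3cf-2\nabla f|^2\pi_\theta\,dx\ge C^{-1}\int|\nabla f|^2dx.$$

Here we first bounded $\pi_\theta$ below by a constant, after which the cross term integrates to zero.

Since $f\ge0$ and $\int f^2\pi_\theta=1$, the Poincaré inequality gives

$$\int(f-1)^2\pi_\theta\le2\operatorname{Var}_{\pi_\theta}f\le CI.$$

Thus $\varepsilon^2\le CI$.

It remains to check that $\theta$ is near $\theta_A$. The map $\theta\mapsto(\langle U_A\rangle,\langle U_B\rangle)_{\pi_\theta}$ is a diffeomorphism onto its image, since it is the gradient of a function with negative definite Hessian. So $\theta$ is near $\theta_A$ when $\mathcal B$ and $I$ are small, and Step 1 gives the bound.

*Step 3: integration.* While $\mathbf m(\rho_t)\in\mathcal B$, Eq. (4) yields

$$|\dot H|\le C(\Omega I+\sqrt I).$$

If $\mathbf m(\rho_t)$ reaches the boundary, Claim 1 gives $h_0\le C(\Omega J+\sqrt{\tau J})$. If it does not, Pinsker's inequality gives $J\ge D_{\rm KL}(\rho_\tau|\rho_B)\ge C^{-1}$. In both cases $J\ge C^{-1}/(\tau+\Omega)$.

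*Step 4: genericity.* Take $U_A=\cos x_1$ and $U_B=\cos3x_1$. The list (3) then consists of even trigonometric polynomials of degrees $0,1,2,3,4,5$ and odd ones of degrees $1,2,4$. This pair is nondegenerate.

Along the line from any pair to this one, the Gram determinant of (3) is a nonzero polynomial. Nondegeneracy is therefore dense, and it is open by continuity. The further open dense condition that $\hat U_A(e_i)$ and $\hat U_A(2e_i)$ are nonzero for every coordinate vector $e_i$ excludes pendulums.

*Step 5: the matching upper bound.* For $\Omega\ge\tau\ge1$, use Theorem 1(a). For $\tau\ge\Omega$, use the time-symmetric linear interpolation, with equilibrium states $\pi_t$. These states satisfy a uniform logarithmic Sobolev inequality, because their densities are uniformly bounded above and below. Together with Pinsker's inequality, this gives

$$\frac d{dt}D_{\rm KL}(\rho_t|\pi_t)\le-I+\frac{C\sqrt I}{\tau}\le-\frac I2+\frac C{\tau^2}.$$

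Equation (5) bounds the forward excess work by $C/\tau$. The same holds in reverse, so $J^*\le C/\tau$. ∎

## 6 Examples

**Particles in a periodic box.** Take at least three identical particles, and let $U_A$ and $U_B$ be sums of smooth even pair interactions. Every frequency $(q,-q,0,\dots)\in S$ is accompanied by $(q,0,-q,\dots)\in S$, and these are not orthogonal. There is no pendulum. Theorem 1(a) therefore covers every such change of interaction, whatever the barriers.

**Two pendula.** Consider the toroidal model of [1, App. B],

$$U=-g(\cos x_1+\cos x_2)+\kappa\cos(x_1-x_2).$$

If $\kappa=0$ in both states and $g>0$ changes, both pendulums are mismatched. Theorem 1(b) and Step 5 above give $J^*\asymp1/\tau$ for $\tau\ge1$, at every amplitude. Any nonzero coupling in either state joins the spectrum into one block and removes the floor.

## 7 Discussion

In a periodic box with a Diophantine uniform force, the three-term ansatz limits the attainable accuracy only for a mismatched pendulum. The uniform force does more than translate the mean. It separates the potentials into their Fourier modes, and the brackets of those modes supply the missing forces.

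The resulting protocols leave equilibrium, but only briefly. Taking $\tau=\Omega^{-1+\eta}$ in Theorem 1(a) makes the product $\tau\Omega$ equal to $\Omega^\eta$. The error can therefore fall faster than any power of the time-integrated force.

These are existence results in continuous time. The construction uses a transport map between the two Boltzmann densities, so it is not itself an algorithm for finding $\Delta F$. We have not controlled how the constants depend on dimension or barrier height. The three numerical examples in [1, Ch. 3] have unbounded domains or singular interactions and are not covered.

### Next steps

We do not know whether the factor $\Omega^{o(1)}$ can be removed, or which pairs of potentials can do without the uniform force. On the practical side, the schedules optimized in [1] are polynomials of degree four in time. Our results suggest testing rapidly oscillating schedules before adding new functions of position.

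## Appendix: Proof of Claim 3

**Concatenation.** Fix $m$. Let $n\le\Omega^\eta$, and suppose the partial products $P_j=\psi_j\cdots\psi_1$, $j\le n$, satisfy $\|P_j\|_{m+1}\le\Omega^\eta$. Suppose each $\psi_j$ is $(m,\eta,p)$-realized by a word with endpoint $w_j$. We show that, for large $\Omega$, the concatenated word

$$(m,\ C\eta,\ p-C\eta)\text{-realizes }P_n, \tag{10}$$

provided $p>C\eta$. Here $C$ depends only on $m$ and $d$.

Put $e_j=P_j^{-1}w_jP_{j-1}$. Replacing $w_j$ by $\psi_j$ in this expression gives the identity. The chain rule and the mean value theorem therefore give $\|e_j-\mathrm{id}\|_{C^m}\le\Omega^{-p+C\eta}$.

For maps $f$ in a fixed $C^m$ neighborhood of the identity,

$$\|e_j\circ f-f\|_{C^m}\le C\|e_j-\mathrm{id}\|_{C^m}.$$

By induction, and after enlarging $C$, every product $e_j\cdots e_1$ is within $\Omega^{-p+C\eta}$ of the identity. Since

$$w_j\cdots w_1=P_j\,e_j\cdots e_1,$$

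the chain rule bounds the endpoint error, all intermediate maps, and their inverses. The total length is at most $\Omega^{2\eta}$. This proves Eq. (10).

**Part (i).** Products follow from Eq. (10).

For an inverse, run the word backwards. Its intermediate maps are $\phi_{\ell-u}\phi_\ell^{-1}$. Its endpoint is $(\psi^{-1}\phi_\ell)^{-1}\psi^{-1}$, and $\psi^{-1}\phi_\ell$ is within $\Omega^{-p+C\eta}$ of the identity. The required bounds follow from the chain rule.

For $e^{tZ}$, split the time into $\lfloor\Omega^\eta\rfloor$ equal steps and apply Eq. (10).

**Part (ii).** A mild scalar rescales time. A negligible change of a mild field changes its flow negligibly for $|t|\le\Omega^{-\kappa}$. The flow of a pullback is $\psi^{-1}e^{tZ}\psi$, which is reachable by part (i).

**Part (iii).** For a sum $Z=Z_1+\dots+Z_L$, set

$$\Gamma(t)=e^{tZ_L}\cdots e^{tZ_1},\qquad\alpha=1.$$

For a bracket $Z=[Z_1,Z_2]$, set

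$$\Gamma(t)=e^{-tZ_2}e^{-tZ_1}e^{tZ_2}e^{tZ_1},\qquad\alpha=2.$$

In both cases $Z$ is mild and $\Gamma(t)=e^{t^\alpha Z}+O(t^{\alpha+1})$. By Eq. (10), $\Gamma(t)$ is reachable whenever $|t|\le\Omega^{-\kappa}$.

Starting from $\Gamma_\alpha=\Gamma$, define

$$\Gamma_{q+1}(t)=\Gamma_q(at)^2\,\Gamma_q(a't)^{-1},\qquad a'=2^{1/(q+1)}a,\qquad a^\alpha\big(2-2^{\alpha/(q+1)}\big)=1.$$

Then $2a^\alpha-a'^\alpha=1$, while the leading error is multiplied by $2a^{q+1}-a'^{\,q+1}=0$. Hence $\Gamma_q(t)$ agrees with $e^{t^\alpha Z}$ through order $q$ in $t$.

Fix $\eta>0$ and $q$. The maps $\Gamma(t)^{\pm1}$ are time-one maps of time-dependent fields equal to $t$ times a mild field. As functions of $(\Omega^{\eta/4}t,x)$, their derivatives of each order are therefore bounded on bounded sets, independently of $\Omega$. The same holds for $\Gamma_q(t)$ and $e^{t^\alpha Z}$. Taylor's theorem gives

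$$\|\Gamma_q(h)-e^{h^\alpha Z}\|_{C^m}\le C_{m,q,\eta}\,(\Omega^{\eta/4}h)^{q+1}\qquad(0\le h\le\Omega^{-\eta/4}).$$

Now let $0\le t\le\Omega^{-\kappa}$. Put $n=\lfloor\Omega^\eta\rfloor$ and $h=(t/n)^{1/\alpha}\le n^{-1/2}$. For a sufficiently large fixed $q$, the error above is $o(\Omega^{-p})$. Since $\Gamma_q(h)$ is reachable, some word $(m,\eta,p)$-realizes $e^{(t/n)Z}$.

Repeat that word $n$ times and apply Eq. (10). Because $m,\eta,p$ were arbitrary, $e^{tZ}$ is reachable. Negative times follow by inversion. ∎

## References

1. A. Zhong, *Transporting Baguettes With Minimal Action: The Geometry of Optimal Nonequilibrium Processes in Stochastic Thermodynamics*, PhD thesis, UC Berkeley (2025), arXiv:2509.22886.
2. A. Zhong, B. Kuznets-Speck and M. R. DeWeese, "Time-asymmetric fluctuation theorem and efficient free-energy estimation," *Phys. Rev. E* 110, 034121 (2024).
3. S. Vaikuntanathan and C. Jarzynski, "Escorted free energy simulations," *Phys. Rev. Lett.* 100, 190601 (2008).
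4. F. Vargas, S. Padhy, D. Blessing and N. Nüsken, "Transport meets variational inference: Controlled Monte Carlo diffusions," ICLR (2024).
5. S. S. Cranganore, S. Lehner, J. Brandstetter and M. Welling, "Stochastic counterdiabatic driving via biorthogonal Liouvillian eigenmodes," arXiv:2607.24393.
6. C. Jarzynski, "Targeted free energy perturbation," *Phys. Rev. E* 65, 046122 (2002).
7. P. W. Claeys, M. Pandey, D. Sels and A. Polkovnikov, "Floquet-engineering counterdiabatic protocols in quantum many-body systems," *Phys. Rev. Lett.* 123, 090602 (2019).
8. A. Agrachev and A. Sarychev, "Navier–Stokes equations: Controllability by means of low modes forcing," *J. Math. Fluid Mech.* 7, 108 (2005); "Control on the manifolds of mappings with a view to the deep learning," *J. Dyn. Control Syst.* 28, 989 (2022).
9. M. Suzuki, *Phys. Lett. A* 146, 319 (1990); H. Yoshida, *Phys. Lett. A* 150, 262 (1990); A. M. Childs and N. Wiebe, "Product formulas for exponentials of commutators," *J. Math. Phys.* 54, 062202 (2013).
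10. J. R. Sawchuk and D. A. Sivak, "Extrinsic thermodynamic geometry, symmetry, and the cost of constraint," arXiv:2611.33443.
11. E. Aurell, C. Mejía-Monasterio and P. Muratore-Ginanneschi, "Optimal protocols and optimal transport in stochastic thermodynamics," *Phys. Rev. Lett.* 106, 250601 (2011).
12. J. Moser, "On the volume elements on a manifold," *Trans. Amer. Math. Soc.* 120, 286 (1965).
13. M. R. Herman, *C. R. Acad. Sci. Paris Sér. A* 273, 232 (1971); W. Thurston, "Foliations and groups of diffeomorphisms," *Bull. Amer. Math. Soc.* 80, 304 (1974).
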